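# The Price of Tuning Accelerated Gradient Methods for Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider methods that use $N$ gradients with scalar coefficients fixed in advance. They are applied to convex functions with 1-Lipschitz gradient, in unrestricted dimension, starting within distance 1 of a minimizer. Suppose such a method must have objective error at most $(1+\eta)/(4N^2)$ on quadratics, where $-1/2\le\eta\le1$. We ask how small its worst-case error on the whole class can be.

For $\eta\ge\sqrt{\log N/N}$ the answer is $\Theta(\eta^{-2/3}N^{-2})$. It is attained by the generalized Nesterov method with scheduled parameters and one restart. At $\eta=0$ the answer is $N^{-5/3}$, up to a factor $O((\log N)^{1/3})$. For $\eta<0$ it is $e^{\Theta(\eta^2N)}$, up to polynomial factors. The lower bounds allow unlimited memory and arbitrary horizon-dependent coefficients.

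## 1 Introduction

The generalized Nesterov method (GNAG) studied by Fodor [8] has the update scheme

$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\nabla f\big(x_k+\gamma(x_k-x_{k-1})\big).\tag{1}$$

It contains the heavy-ball method ($\gamma=0$) and Nesterov's method ($\gamma=\beta$). Fodor asks how much is gained by retuning $\Gamma=\gamma/\beta$. Large values of $\Gamma$ are faster in his experiments. However, his guarantee from an integral quadratic constraint (IQC) is lost for large $\Gamma$ on ill-conditioned problems. This suggests a trade-off between speed on benign problems and the guarantee for all problems.

We study how far any retuning can go, with quadratics as the benign problems. We treat the case in which the strong convexity parameter $m$ is unknown and the guarantees are uniform in $m$. Normalize the Lipschitz constant $L$ and the initial distance to 1. Let $W$ be the worst objective error after $N$ gradients, and let $Q$ be the worst error on quadratics.

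The two extremes are known. The optimized gradient method of Kim and Fessler [10] has $W\sim1/N^2$, which Drori [5] proved optimal. On quadratics the optimum [13] is $Q=1/(2(2N+1)^2)\sim1/(8N^2)$. It is attained by the Chebyshev method

$$y_{k+1}=y_k+\frac{2k-1}{2k+3}(y_k-y_{k-1})-4\,\frac{2k+1}{2k+3}\nabla f(y_k),\qquad y_{-1}=y_0.\tag{2}$$

Particular methods tuned for quadratics can fail on other functions [11, 9, 1], and no predetermined heavy-ball schedule has $W=O(N^{-2})$ [12].

The closest earlier work concerns stationary methods with known $m$. Van Scoy and Lessard [17] give a globally convergent tuning of (1) whose local speed is asymptotically within a factor $\sqrt2$ of the quadratic optimum. Pasechnyuk-Vilensky and Takáč [15] show that acceleration of (1) requires $\gamma\ge1/2$ in the limit $L/m\to\infty$. They also find the trade-off between quadratic and worst-case rates for the limiting differential equation, and prove related limits for stationary methods of fixed memory. These results do not cover general time-varying methods.

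Let $W^*(N,\eta)$ be the infimum of $W$ over all methods with predetermined scalar coefficients and $Q\le(1+\eta)/(4N^2)$. Put $\eta_N=\sqrt{\log N/N}$. For $N\ge2$ and $-1/2\le\eta\le1$, in unrestricted dimension, Theorems 6 and 13 give the following bounds with absolute constants $c,K>0$.

| Range | Lower bound on $W^*$ | Upper bound on $W^*$ |
|---|---|---|
| $\eta\ge\eta_N$ | $c\,\eta^{-2/3}N^{-2}$ | $K\eta^{-2/3}N^{-2}$ |
| $0\le\eta\le\eta_N$ | $cN^{-5/3}(\log N)^{-1/3}$ | $KN^{-5/3}$ |
| $\eta<0$ | $cN^{-2}e^{c\eta^2N}$ | $KN^{-5/3}e^{K\eta^2N}$ |

In particular, a guarantee $W\le C/N^2$ with fixed $C\ge1$ forces

$$Q\ge\frac{1+cC^{-3/2}}{4N^2}$$

for large $N$. Neither the constant $1/4$ nor the exponent $3/2$ can be improved.

## 2 Preliminaries

Throughout, $c$ and $K$ denote positive absolute constants that may change from line to line. Constants with subscripts stay fixed.

### 2.1 Measuring Convergence

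Let $\mathcal F$ be the set of convex functions on $\mathbb R^n$, for any $n$, that have a 1-Lipschitz gradient and a minimizer. We translate so that $0$ is a minimizer and $f(0)=0$.

**Definition 1.** *A fixed-step method with $N$ gradients is an array of real numbers $h_{kj}$. It computes*

$$y_k=y_0-\sum_{j<k}h_{kj}\nabla f(y_j),\qquad k=1,\dots,N.\tag{3}$$

*Its worst-case error $W$ is the supremum of $f(y_N)$ over $f\in\mathcal F$ and $\|y_0\|\le1$. Its quadratic error $Q$ is the same supremum over quadratic $f\in\mathcal F$.*

By scaling, $f(y_N)\le W\|y_0\|^2$ for every $y_0$. The value of $W$ is unchanged if $\mathcal F$ is replaced by the union over $m>0$ of the twice differentiable, strongly convex classes $S^2_{m,1}$ of [8]. To see this, mollify $f$, subtract an affine function to restore the minimizer, and mix in a small multiple of $\|y\|^2/2$.

On $f(y)=\lambda y^2/2$ the output is $p(\lambda)y_0$, where $p$ is a polynomial of degree at most $N$ with $p(0)=1$. Diagonalization gives $Q=\max_{0\le\lambda\le1}\lambda p(\lambda)^2/2$. Bernstein's inequality for the polynomial $t\,p(t^2)$ at $t=0$ then gives

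$$W\ge Q\ge\frac1{2(2N+1)^2}.\tag{4}$$

### 2.2 Lipschitz Gradients and Interpolation

For a point $y_i$ with gradient $g_i$ and value $f_i$, put

$$q_i=y_i-g_i,\qquad \varphi_i=f_i-\tfrac12\|g_i\|^2.$$

In these variables the interpolation theorem of Taylor, Hendrickx and Glineur reads as follows.

**Lemma 1** ([16]). *A finite family $(y_i,g_i,f_i)$ consists of points, gradients and values of a convex function with 1-Lipschitz gradient if and only if*

$$\varphi_j-\varphi_i+\langle g_i,q_i-q_j\rangle\ge0\quad\text{for all }i,j.\tag{5}$$

We give the minimizer the index $\star$, so that $q_\star=g_\star=0$ and $\varphi_\star=0$. The descent lemma gives $0\le f(q_i)\le\varphi_i$.

### 2.3 A Local Bernstein Inequality

The next lemma localizes a classical argument for entire functions [4].

**Lemma 2.** *Let $h$ be analytic on $|w|\le R$, with $|h(w)|\le e^{s|\operatorname{Re}w|}$ there for some $s\ge0$. Then $|h'(0)|\le s+K_0/R$.*

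**Proof.** If $sR\le10$, use Cauchy's estimate. Otherwise choose a multiple $T$ of $\pi/s$ in $[R/4,R/\sqrt2]$. Integrate $h(w)/(w^2\cosh sw)$ around the square with corners $\pm T\pm iT$.

On this contour $|\cosh sw|\ge e^{s|\operatorname{Re}w|}/3$, so the integral is $O(1/R)$. The residue at $0$ is $h'(0)$. The residue at $i\pi(l+\frac12)/s$ has modulus at most $s/(\pi^2(l+\frac12)^2)$. These bounds sum to $s$ over $l\in\mathbb Z$. □

## 3 Upper Bounds using Lyapunov Functions

### 3.1 The Update Scheme

Fix numbers $\theta_k\ge1$ and $0\le\varepsilon\le1/20$, and put $\delta=20\varepsilon$. Starting from $q_0=z_1=\bar v_1=\xi$, compute for $k\ge1$

$$\begin{aligned}
y_k&=(1-1/\theta_k)q_{k-1}+z_k/\theta_k, & g_k&=\nabla f(y_k), & q_k&=y_k-g_k,\\
\hat z_k&=z_k-2\theta_kg_k, & v_k&=\tfrac12(z_k+\hat z_k), & e_k&=v_k-\bar v_k,\\
z_{k+1}&=\hat z_k+\varepsilon\delta e_k, & \bar v_{k+1}&=\bar v_k+\delta e_k.
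\end{aligned}\tag{6}$$

The output after $M$ gradients is $q_M$. After reindexing, this is a fixed-step method. It satisfies

$$\theta_kq_k=(\theta_k-1)q_{k-1}+v_k.\tag{7}$$

For $\varepsilon=0$ this is the recursion of [10] with free weights $\theta_k$. It is also GNAG with varying parameters. Indeed, put

$$x_k=q_{k-1}+\frac{z_k-q_{k-1}}{2\theta_k-1}=q_k-\frac{z_{k+1}-q_k}{2\theta_k-1}.$$

Then $x_k-x_{k-1}$ is a positive multiple of $z_k-q_{k-1}$, and substitution gives (1). For $\theta_k=k$ we get $x_0=x_1=\xi$ and

$$\alpha_k=\frac{4k}{2k+1},\qquad\beta_k=\frac{2k-3}{2k+1},\qquad\gamma_k=\frac{2k-3}{4k}.$$

This is the momentum of (2), with about half its step size and with $\Gamma_k\to1/2$.

We will run (6) twice. The first run is a warm-up, and its analysis is known [10, 14].

**Lemma 3.** *Let $\theta_k=(k+1)/2$, $\varepsilon=0$, $f\in\mathcal F$ and $\|\xi\|\le1$. Then $\|q_n\|\le1$ and $f(q_n)\le(n+1)^{-2}$ for all $n\ge0$.*

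**Proof.** The case $n=0$ is clear. Using (5) for the pairs $(k,k-1)$ and $(k,\star)$, and then (7), gives

$$\theta_k^2\varphi_k-(\theta_k^2-\theta_k)\varphi_{k-1}\le\theta_k\langle g_k,v_k\rangle=\tfrac14\big(\|z_k\|^2-\|z_{k+1}\|^2\big).$$

The term with $\varphi_0$ is absent because $\theta_1=1$. Since $\theta_k^2-\theta_k\le\theta_{k-1}^2$, induction gives $\theta_k^2\varphi_k+\frac14\|z_{k+1}\|^2\le\frac14$. Finally, by (7), $q_n$ is a convex combination of the $z_k$. □

### 3.2 Convergence on Quadratics

The second run uses $\theta_k=k$. The substitution $U_k=kq_k$ below follows Flammarion and Bach [7].

**Lemma 4.** *If $\theta_k=k$ and $f\in\mathcal F$ is quadratic, then*

$$f(q_M)\le\frac{1-3\varepsilon/4}{4M^2}\|\xi\|^2.$$

**Proof.** By diagonalization and continuity we may take $f(y)=\lambda y^2/2$ with $0<\lambda<1$, and $\xi=1$. Put $\nu=\lambda/(1-\lambda)$ and $U_k=kq_k$. Then

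$$U_k-U_{k-1}=v_k,\qquad z_k=v_k+\nu U_k,\qquad\hat z_k=v_k-\nu U_k.$$

Set $v_0=1$, $e_0=0$ and $\Delta_k=v_k-v_{k-1}$. The scheme gives

$$\Delta_k=-\nu(U_k+U_{k-1})+\varepsilon\delta e_{k-1},\qquad e_k=(1-\delta)e_{k-1}+\Delta_k.\tag{8}$$

Norms of sequences below are Euclidean norms over $1\le k\le M$. We have

$$\begin{aligned}
z_k^2-\hat z_k^2&=2\nu(U_k^2-U_{k-1}^2+v_k^2),\\
z_{k+1}^2-\hat z_k^2&=\varepsilon\delta e_k(2v_k+\Delta_{k+1}+\nu v_{k+1}).
\end{aligned}$$

Summing yields

$$\hat z_M^2+2\nu U_M^2+2\nu\|v\|^2=1+\varepsilon\delta\sum_{k<M}e_k(2v_k+\Delta_{k+1}+\nu v_{k+1}).\tag{9}$$

For $\varepsilon=0$ this proves the claim, so let $\varepsilon>0$.

The second equation of (8) gives $\delta\|e\|\le\|\Delta\|$ and $\delta e_M^2\le\|\Delta\|^2$. Multiply the first equation by $\Delta_k$ and sum by parts to get

$$(1-\varepsilon)\|\Delta\|^2\le\nu\sum_{k=1}^Mv_k(v_k+v_{k-1})-2\nu U_Mv_M\le2\nu\|v\|^2+\tfrac12\nu+\tfrac12\hat z_M^2.$$

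Hence $\|\Delta\|^2\le4\nu\|v\|^2+\nu+\hat z_M^2$.

We now bound the three parts of the sum in (9). Since $2\delta e_kv_k\le\bar v_{k+1}^2-\bar v_k^2+2\delta e_k^2$ and $\bar v_M^2\le2v_M^2+2e_M^2$, the first part is at most

$$-\varepsilon+2\varepsilon v_M^2+\tfrac15\|\Delta\|^2.$$

Here $v_M^2\le\hat z_M^2+2\nu U_Mv_M\le\hat z_M^2+4\nu\|v\|^2+\frac14\nu U_M^2$. The second part is at most $\frac1{20}\|\Delta\|^2$. Since $\|\Delta\|\le2\|v\|+1$, the third part is at most $\varepsilon\nu(3\|v\|^2+1)$.

The right side of (9) is therefore at most

$$1-\varepsilon+(\tfrac14+2\varepsilon)\hat z_M^2+(1+11\varepsilon)\nu\|v\|^2+\tfrac\varepsilon2\nu U_M^2+(\tfrac14+\varepsilon)\nu.$$

It follows that $(2-\varepsilon/2)\nu U_M^2\le(1-\varepsilon)(1+\nu)$. As $\lambda=\nu/(1+\nu)$, we obtain $2\lambda U_M^2\le1-3\varepsilon/4$. □

### 3.3 Convergence on Convex Functions

The choice $\theta_k=k$ corresponds to friction $2/t$, for which the rate $t^{-4/3}$ is known [2, 3]. The function $\mathcal E_k$ below is modelled on the energies used there. We also need to account for a good starting point and for $\varepsilon$.

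**Lemma 5.** *Let $\theta_k=k$, $f\in\mathcal F$, $\|\xi\|\le1$ and $f(\xi)\le b^{-2}$ for an integer $b\ge1$. Then*

$$f(q_M)\le Kb^{-2/3}M^{-4/3}e^{K\varepsilon^2M}.$$

**Proof.** A hat on a Lyapunov function means that $z_{k+1}$ is replaced by $\hat z_k$.

*Early steps.* Let $J_0=f(\xi)$ and $J_k=\varphi_k+\|z_{k+1}-q_k\|^2/(4k^2)$. We claim that $\hat J_k\le J_{k-1}$. For $k=1$ we have $\hat J_1=f(\xi)-\frac14\|g_1\|^2$.

For $k\ge2$ put $s=(z_k-q_{k-1})/k$ and $s'=s-2g_k$. Then $q_k-q_{k-1}=(s+s')/2$, so (5) gives $\varphi_k-\varphi_{k-1}\le\frac14(\|s\|^2-\|s'\|^2)$. Also

$$(\hat z_k-q_k)/k=(1-\tfrac1{2k})s'-\tfrac1{2k}s.$$

Convexity of the squared norm now gives $\hat J_k\le\varphi_{k-1}+\frac14(1+\frac1{2k})\|s\|^2\le J_{k-1}$.

Put $P_k=\max_{j\le k}\sqrt{J_j}$. By (7),

$$(2j-1)(q_j-q_{j-1})=(z_j-q_{j-1})+(\hat z_j-q_j),$$

so $\|q_j-q_{j-1}\|\le2P_{k-1}$ for $j\le k$. Hence $q_j,z_j,\hat z_j,v_j,\bar v_{j+1}$ all lie within $4kP_{k-1}$ of $\xi$ for $j\le k$. Thus $\|e_k\|\le8kP_{k-1}$ and $P_k\le(1+4\varepsilon\delta)P_{k-1}$. We conclude that

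$$P_k\le e^{K\varepsilon^2k}/b.\tag{10}$$

*Later steps.* The form $\Psi(z,q)=\|z\|^2+\frac23\langle z,q\rangle+\frac59\|q\|^2$ is positive definite. Let

$$\mathcal E_k=k^{4/3}\varphi_k+\tfrac14(k+\tfrac34)^{-2/3}\Psi(z_{k+1},q_k).$$

Write $z,\hat z,v,q$ for $z_k,\hat z_k,v_k,q_{k-1}$. By (5),

$$k^{4/3}\varphi_k-(k-1)^{4/3}\varphi_{k-1}\le\langle g_k,\,k^{4/3}q_k-(k-1)^{4/3}q\rangle.$$

Substitute $g_k=(z-\hat z)/(2k)$ and $q_k=q+(v-q)/k$. Up to an error $O(k^{-2})(\|z\|^2+\|\hat z\|^2+\|q\|^2)$, the quantity $4k^{2/3}(\hat{\mathcal E}_k-\mathcal E_{k-1})$ is at most

$$\|z\|^2-\|\hat z\|^2+(\tfrac23-\tfrac4{9k})\langle z-\hat z,q\rangle+(1-\tfrac1{2k})\Psi\big(\hat z,q+\tfrac{v-q}k\big)-(1+\tfrac1{6k})\Psi(z,q).$$

The terms of order one cancel. The coefficient of $1/k$ is $-\frac16\|z-\hat z\|^2-\frac{40}{27}\|q\|^2\le0$. Hence there is an absolute integer $k_0$ such that $\hat{\mathcal E}_k\le(1+K/k^2)\mathcal E_{k-1}$ for $k>k_0$.

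In particular $\|v_k\|\le K_1k^{1/3}\sqrt{\mathcal E_{k-1}}$ for these $k$. Put

$$P'_k=\max\big\{\sqrt{\mathcal E_k},\ \|\bar v_{k+1}\|/(K_1k^{1/3})\big\}.$$

Then $v_k$, $\bar v_k$ and their convex combination $\bar v_{k+1}$ have norm at most $K_1k^{1/3}P'_{k-1}$. Since $\sqrt{\mathcal E_k}\le\hat{\mathcal E}_k^{1/2}+k^{-1/3}\varepsilon\delta\|e_k\|$, we get

$$P'_k\le(1+K/k^2+K\varepsilon^2)P'_{k-1}.\tag{11}$$

Let $k_1=b+k_0$. If $M\le k_1$, the lemma follows from (10). Otherwise the early steps give $P'_{k_1}\le Kb^{-1/3}e^{K\varepsilon^2k_1}$. Iterate (11) and use $M^{4/3}f(q_M)\le(P'_M)^2$. □

**Theorem 6.** *Let $N\ge2$.*

*(a) If $0<\eta\le1$, then $W^*(N,\eta)\le K\eta^{-2/3}N^{-2}$. This bound is attained by two consecutive runs of (6) with $\varepsilon=0$.*

*(b) If $-1/2\le\eta\le0$, then $W^*(N,\eta)\le KN^{-5/3}e^{K\eta^2N}$.*

**Proof.** Run the scheme of Lemma 3 for $n$ steps. Restart from its output and run (6) with $\theta_k=k$ for $N-n$ steps. Lemmas 3–5 give

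$$Q\le\frac{1-3\varepsilon/4}{4(N-n)^2},\qquad W\le K(n+1)^{-2/3}(N-n)^{-4/3}e^{K\varepsilon^2N}.$$

For (a), take $\varepsilon=0$ and $n=\lfloor\eta N/4\rfloor$, and note that $(1-\eta/4)^{-2}\le1+\eta$.

For (b) with $|\eta|\le1/100$ and $N\ge10^4$, take $n=\lfloor\sqrt N\rfloor$ and $\varepsilon=\frac43(|\eta|+2/\sqrt N)\le1/20$.

In the remaining cases use (2). Its polynomial satisfies $p(\sin^2t)=\sin((2N+1)t)/((2N+1)\sin t)$, so $Q\le1/(8N^2)$. Its coefficients are bounded, so $W\le e^{KN}$, which suffices in these cases. □

## 4 Lower Bounds using Dynamical Systems

Fix any method (3). We regard it as a linear system with scalar inputs $g_0,\dots,g_N\in\mathbb C$ and outputs

$$q_k=1-g_k-\sum_{j<k}h_{kj}g_j,\qquad 0\le k\le N.\tag{12}$$

We will show that a small $W$ limits the growth of this system under the feedback $g=-w^2q$. For real $w$ this feedback represents negative curvature. Lemma 2 will then show that a small $Q$ forces fast growth.

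### 4.1 An IQC for Every Method

Call weights $\mu_{ij}$ on the directed edges of a graph *balanced* if incoming and outgoing weight agree at every node. Such weights are the finite-horizon, time-varying form of the Zames–Falb multipliers [18]. The following lemma is an instance of the duality used in performance estimation [6, 16].

**Lemma 7.** *There are balanced weights $\mu_{ij}>0$, for distinct $i,j\in\{\star,0,\dots,N\}$, such that $\mu_{\star N}\ge1/(2W)$ and every input to (12) satisfies*

$$\operatorname{Re}\sum_{i,j}\mu_{ij}\,\overline{g_i}\,(q_i-q_j)\le1.\tag{13}$$

**Proof.** Consider pairs $(G,\varphi)$, where $G$ is the Gram matrix of vectors $y_0,g_0,\dots,g_N$, where $\varphi\in\mathbb R_+^{N+1}$, and where $\operatorname{tr}G+\sum_k\varphi_k=1$. These pairs form a compact convex set. Define $y_k$ by (3) with $g_j$ in place of the gradients. The left sides of (5) and the quantity $\varphi_N-2W\|y_0\|^2$ are linear functions on this set.

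They are never all nonnegative. If they were, Lemma 1 would realize the data as a run of the method, with

$$2W\|y_0\|^2\le\varphi_N\le f(y_N)\le W\|y_0\|^2.$$

The run would then start at the minimizer, forcing $G=0$ and $\varphi=0$.

By the minimax theorem, some convex combination of these functions is negative on the whole set. By compactness we may make all its weights positive. Scale them so that $\varphi_N-2W\|y_0\|^2$ has weight $1/(2W)$, and call the others $\mu_{ij}$.

Taking $\varphi=0$ and vectors in $\mathbb R^2=\mathbb C$ gives (13). Taking $G=0$ shows that outgoing weight exceeds incoming weight at each node $k\ne\star$, and by at least $1/(2W)$ at $k=N$. Add this excess to $\mu_{\star k}$. The weights become balanced, and (13) is unchanged because $g_\star=0$. □

### 4.2 Auxiliary System

We eliminate the nodes from last to first, as in Gaussian elimination. Put $\mu^N=\mu$. Given balanced weights $\mu^n$ on $\{\star,0,\dots,n\}$, define

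$$d_n=\sum_i\mu^n_{in}=\sum_j\mu^n_{nj},\qquad\mu^{n-1}_{ij}=\mu^n_{ij}+\frac{\mu^n_{in}\mu^n_{nj}}{d_n}\quad(i\ne j).$$

The new weights are again positive and balanced. For functions $F,G$ on the nodes, define

$$u_n(F)=\frac1{\sqrt{d_n}}\sum_i\mu^n_{in}(F_n-F_i),\qquad r_n(F)=\frac1{\sqrt{d_n}}\sum_j\mu^n_{nj}(F_n-F_j),$$

$$B_n(G,F)=\sum_{i,j}\mu^n_{ij}G_i(F_i-F_j).$$

Substituting the definition of $\mu^{n-1}$ gives

$$B_n(G,F)-B_{n-1}(G,F)=u_n(G)\,r_n(F),\qquad B_{-1}=0.\tag{14}$$

We also use the total energy and the energy of the edges entering $n$:

$$E_n(F)=\sum_{i,j}\mu^n_{ij}|F_i-F_j|^2,\qquad I_n(F)=\sum_i\mu^n_{in}|F_n-F_i|^2.$$

Balance gives $E_n(F)=2\operatorname{Re}B_n(\overline F,F)$. With (14) and the Cauchy–Schwarz inequality we obtain

$$E_n-E_{n-1}=2\operatorname{Re}(\overline{u_n}\,r_n),\qquad|u_n|^2\le I_n\le E_n.\tag{15}$$

**Lemma 8.** *For any input to (12), put $S_n=1-\operatorname{Re}B_n(\overline g,q)$. Then $S_n\ge0$ and*

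$$|r_n(q)|\le\sqrt{S_n}+\sqrt{S_{n-1}}.$$

**Proof.** The number $S_n$ depends only on $g_0,\dots,g_n$. Choose the later inputs so that $u_k(g)=0$ for $k>n$. Then (14) and (13) give $S_n=S_N\ge0$.

By (12), the sum $a=u_n(g)+r_n(q)$ does not depend on $g_n$. Choosing $g_n$ so that both terms equal $a/2$ shows that $S_{n-1}\ge|a|^2/4$. For the actual input, with $r=r_n(q)$, it follows that

$$S_n=S_{n-1}+|r|^2-\operatorname{Re}(\overline ar)\ge\big(\sqrt{S_{n-1}}-|r|\big)^2.\qquad\square$$

### 4.3 Growth under Linear Feedback

For $w\ne\pm1$ put $\lambda=-w^2/(1-w^2)$. Running (3) from $y_0=1$ with $g_k=\lambda y_k$ gives $g=-w^2q$. Define

$$H(w)=wq_N=\frac{w}{1-w^2}\;p\Big(\frac{-w^2}{1-w^2}\Big).$$

This rational function is odd, is bounded on the strip $|\operatorname{Re}w|\le1/4$, and has $H'(0)=1$. For imaginary $w$ we have $0\le\lambda<1$ and $|H(w)|^2=\lambda(1-\lambda)p(\lambda)^2\le2Q$. Since $\mu_{\star N}\ge1/(2W)$, we also have

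$$|H(w)|^2\le2W|w|^2I_N(q).\tag{16}$$

**Lemma 9.** *If $0<x=\operatorname{Re}w\le1/4$, then $|H(w)|\le KW^{1/2}e^{\sqrt2Nx+KNx^2}$.*

**Proof.** Put $T_n=\frac12|w|^2E_n(q)$, $\tau=\sqrt2x$ and $t=1-\tau$. By (14), (15) and Lemma 8,

$$\begin{aligned}
S_n+T_n-S_{n-1}-T_{n-1}&=2x\operatorname{Re}\big(\overline{w\,u_n(q)}\;r_n(q)\big)\\
&\le2\tau\sqrt{T_n}\big(\sqrt{S_n}+\sqrt{S_{n-1}}\big)\\
&\le\tau\big(T_n+S_n+tT_n+S_{n-1}/t\big).
\end{aligned}$$

This rearranges to $t^2(S_n+tT_n)\le S_{n-1}+tT_{n-1}$. Hence $T_N\le t^{-2N-3}$, and (16) gives the claim. □

Lemma 9 locates the threshold $1/(4N^2)$. To obtain the exponents $2/3$ and $5/3$, we must improve $W^{1/2}$ to $W^{3/4}x^{-1/2}$ on the real axis. The gain will come from energy on edges entering $\star$, which does not contribute to $I_n$.

### 4.4 Two Estimates for the Auxiliary System

Call a real function $F$ on the nodes *positively driven* if $F_\star=0$ and $r_n(F)\ge0$ for all $n$. Every nonnegative sequence $(r_n)$ determines exactly one such $F$. Induction on $n$ shows that $F\ge0$. In this subsection we omit the argument $F$ from $u_n,r_n,E_n,I_n$.

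**Lemma 10.** *There is an absolute $c_1\in(0,1/4)$ such that every positively driven $F$ satisfies*

$$-u_n\le(1-2c_1)\sum_{k\le n}r_k+K\max_{k\le n}r_k.$$

**Proof.** We first distribute the energy over the levels of $F$. Let $T_{a,b}(t)=|b-t|$ when $t$ lies between $a$ and $b$, and $T_{a,b}(t)=0$ otherwise. Balance gives $\sum_{i,j}\mu^k_{ij}\big((F_j-t)_+-(F_i-t)_+\big)=0$. Adding this to the definition of $B_k$ gives, for almost every $t$,

$$P_k(t):=B_k(1_{F>t},F)=\sum_{i,j}\mu^k_{ij}T_{F_i,F_j}(t).$$

By (14) and the Cauchy–Schwarz inequality,

$$\|P_k-P_{k-1}\|_{L^1}\le r_k\sqrt{E_k}.\tag{17}$$

Put $a=\sum_i\mu^k_{ik}F_i/d_k$ and $\Theta_k=d_kT_{a,F_k}$. Then $u_k=\sqrt{d_k}(F_k-a)$ and $\sum_i\mu^k_{ik}(F_i-a)^2=I_k-u_k^2$. Moreover,

$$\|T_{F_i,F_k}-T_{a,F_k}\|_{L^1}\le|F_k-a||F_i-a|+\tfrac12(F_i-a)^2.$$

The edges not entering $k$ contribute mass $(E_k-I_k)/2$ to $P_k$. Therefore

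$$\|P_k-\Theta_k\|_{L^1}\le|u_k|\sqrt{E_k-u_k^2}+\tfrac12(E_k-u_k^2).\tag{18}$$

If $u_k>0>u_n$, the triangles $\Theta_k$ and $\Theta_n$ slope in opposite directions. The first has slope $-d_k$ on a support of length $\ell=u_k/\sqrt{d_k}$. Suppose the supports overlap in length $\ell'$. Integrating over the overlap and over the rest of the first support gives

$$\|\Theta_k-\Theta_n\|_{L^1}\ge d_k\Big(\frac{\ell'^2}4+\frac{(\ell-\ell')^2}2\Big)\ge\frac{u_k^2}6.\tag{19}$$

Now normalize $\sum_{k\le n}r_k=1$, the case of a zero sum being trivial. Put $\bar r=\max_{k\le n}r_k$ and $\zeta_k=\sqrt{E_k+\bar r}$. By (15), $\zeta_k-\zeta_{k-1}=2u_kr_k/(\zeta_k+\zeta_{k-1})$. For $k\le n$ this implies

$$|\zeta_k-\zeta_{k-1}|\le2r_k,\qquad\zeta_k-\zeta_{k-1}\le\big(u_k/\zeta_k+\sqrt{\bar r}\big)r_k.\tag{20}$$

In particular $|u_k|\le\zeta_k\le1+2\sqrt{\bar r}\le3$.

Let $\omega$ be a small absolute constant and put $2c_1=\omega^2$. If $\bar r>\omega^4$, the claim holds with $K=3\omega^{-4}$. So suppose that $\bar r\le\omega^4$ and, for a contradiction, that $-u_n>1-\omega^2$.

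Let $k\le n$ be the last index with $u_k\ge(1-\omega)\zeta_k$, or $k=-1$ if there is none. Put $s=\sum_{k<j\le n}r_j$. By (20),

$$1-\omega^2<\zeta_n\le1+2\omega^2-\omega s.$$

Hence $s\le3\omega$, so $k\ge0$ and $\zeta_k\ge1-7\omega$. It follows that $u_k=1+O(\omega)$, and that $E_k-u_k^2$ and $E_n-u_n^2$ are both $O(\omega)$. Now (17) and (18) give $\|\Theta_k-\Theta_n\|_{L^1}=O(\sqrt\omega)$. This contradicts (19) when $\omega$ is small enough. □

Let $\mathbf 1$ be the function equal to $0$ at $\star$ and to $1$ elsewhere. It is the output of (12) for $g=0$, so Lemma 8 gives $0\le r_n(\mathbf 1)\le2$. Put

$$A_n=B_n(\mathbf 1,\mathbf 1)=\sum_i\mu^n_{i\star}=\sum_j\mu^n_{\star j}.$$

Then $A_{-1}=0$ and $A_N\ge1/(2W)$. For a parameter $0<\kappa\le1/4$, define

$$b_n=\frac{u_n(\mathbf 1)}{A_n+\kappa^{-2}},\qquad a_n=b_n\,r_n(\mathbf 1)=\frac{A_n-A_{n-1}}{A_n+\kappa^{-2}}.$$

We have $u_n(\mathbf 1)=\mu^n_{\star n}/\sqrt{d_n}$ and $\mu^n_{\star n}\le\min(A_n,d_n)$. Hence

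$$b_n\le d_n^{-1/2},\qquad b_n\le(A_n+\kappa^{-2})^{-1/2}\le\kappa,\qquad0\le a_n\le2\kappa.$$

In particular $a_n^2\le2(A_n-A_{n-1})(A_n+\kappa^{-2})^{-3/2}$. Comparing the sum with an integral, and using $\prod_n(1-a_n)=(1+\kappa^2A_N)^{-1}$, we get

$$\sum_na_n^2\le4\kappa,\qquad\sum_na_n\ge\log\frac{\kappa^2}{2W}-4\kappa.\tag{21}$$

The next lemma shows that $a_n$ acts as a friction coefficient.

**Lemma 11.** *Let $F$ be positively driven and let $\rho_{-1}>0$. There are numbers $\rho_0,\dots,\rho_N$ such that $\rho_n\ge\rho_{n-1}+(1-c_1)r_n$, $I_n\le\rho_n^2$, and*

$$\frac{\rho_n^2-\rho_{n-1}^2}{2\rho_n}\le r_n-\min\Big\{c_1r_n,\frac{a_n\rho_n}2\Big\}+3\kappa(\rho_n-u_n).\tag{22}$$

**Proof.** For $t\ge0$ let $\chi_\Lambda(t)=\max_{0\le l\le\Lambda}(2lt-l^2)$. This function is convex, $2\Lambda$-Lipschitz, zero at $0$ and at most $t^2$. It is continuous and nondecreasing in $\Lambda$. Put

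$$G_n(\Lambda)=\sum_i\mu^n_{i\star}\chi_\Lambda(F_i).$$

No edge enters both $\star$ and $n$, so $I_n\le E_n-G_n(\Lambda)$. Define $\rho_n$ as the least $\rho\ge\rho_{n-1}+(1-c_1)r_n$ for which $E_n-G_n(\kappa\rho)\le\rho^2$. The first two claims follow.

If $\rho_n=\rho_{n-1}+(1-c_1)r_n$, the left side of (22) is at most $(1-c_1)r_n$, and we are done.

Otherwise write $\rho=\rho_n$, $\Lambda=\kappa\rho$ and $\chi=\chi_\Lambda$. Minimality gives $\rho^2=E_n-G_n(\Lambda)$. Monotonicity in $\Lambda$ gives $\rho_{n-1}^2\ge E_{n-1}-G_{n-1}(\Lambda)$. With the probabilities $\pi_i=\mu^n_{in}/d_n$, the elimination rule and (15) now yield

$$\rho^2-\rho_{n-1}^2\le2u_nr_n-r_n(\mathbf 1)\sum_i\pi_i\sqrt{d_n}\big(\chi(F_n)-\chi(F_i)\big).\tag{23}$$

Put $X_i=\sqrt{d_n}(F_n-F_i)$. We claim that

$$\sqrt{d_n}\big(\chi(F_n)-\chi(F_i)\big)\ge b_n(2\rho X_i-\rho^2)-\tfrac\kappa2(\rho-X_i)^2.$$

If $X_i\ge0$, then $F_i\ge0$ and convexity give $\chi(F_n)-\chi(F_i)\ge\chi(F_n-F_i)$. Take $l=b_n\rho\le\Lambda$ in the definition of $\chi$, and use $\sqrt{d_n}\,b_n\le1$. If $X_i<0$, the left side is at least $-2\kappa\rho|X_i|\ge-\frac\kappa2(\rho-X_i)^2$, and the first term on the right is negative. This proves the claim.

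We have $\sum_i\pi_iX_i=u_n$ and $\sum_i\pi_iX_i^2=I_n\le\rho^2$. Hence $\sum_i\pi_i(\rho-X_i)^2\le2\rho(\rho-u_n)$. The sum in (23) is therefore at least $b_n\rho^2-3\kappa\rho(\rho-u_n)$. Using $u_n\le\rho$ and $r_n(\mathbf 1)\le2$, we obtain

$$\rho^2-\rho_{n-1}^2\le2\rho r_n-a_n\rho^2+6\kappa\rho(\rho-u_n),$$

which implies (22). □

### 4.5 Growth on the Real Axis

**Lemma 12.** *There is an absolute $x_0>0$ such that, for $0<x\le x_0$,*

$$|H(x)|\le KW^{3/4}x^{-1/2}e^{\sqrt2Nx+KNx^2}.$$

**Proof.** Put $\tau=\sqrt2x$ and $\kappa=c_2\tau$, where $c_2\le1$ is chosen below. Use the feedback $g=-x^2q$, and write $u_n=u_n(q)$ and $r_n=r_n(q)$. By (14),

$$S_n-S_{n-1}=x^2u_nr_n.$$

Write $q=F^+-F^-$, where $F^\pm$ is positively driven with $r_n(F^\pm)=\max(\pm r_n,0)$. Apply Lemma 11 to both functions, with $\rho^\pm_{-1}=1/x$. Define

$$\rho_n=\rho_n^++\rho_n^-,\qquad Y_n=\tau\rho_n/2,\qquad Z_n=\sqrt{S_n+Y_n^2}.$$

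We will bound the growth of $Z_n$, which starts at $Z_{-1}=\sqrt3$.

*Rough bounds.* We have $|u_n|\le\sqrt{I_n(q)}\le\rho_n$ and $\sum_{k\le n}|r_k|\le2\rho_n$. Hence $S_k\le S_n+2x^2\rho_n^2\le4Z_n^2$ for $-1\le k\le n$. Also $|S_n-S_{n-1}|\le\tau Y_n|r_n|$, which by Lemma 8 implies $|\sqrt{S_n}-\sqrt{S_{n-1}}|\le\tau Y_n$. Using Lemma 8 again,

$$\max_{k\le n}|r_k|\le4Z_n,\qquad\tfrac12|r_n|\le\sqrt{S_n}+\tau Z_n.\tag{24}$$

Thus (22) gives $\rho_n^\pm-\rho_{n-1}^\pm\le KZ_n$. Put

$$\ell_n=\sum_\pm\frac{\rho_n^\pm-\rho_{n-1}^\pm}{\rho_n^\pm}\le2.$$

The increment $\rho_n^\pm-\rho_{n-1}^\pm$ exceeds the left side of (22) by $(\rho_n^\pm-\rho_{n-1}^\pm)^2/(2\rho_n^\pm)$. This excess is at most $KZ_n\ell_n$.

*One step.* Fix $n$ and suppose $r_n\ge0$. The other case follows by changing the sign of $q$ and exchanging $F^+$ and $F^-$. Write

$$Y=Y_n,\qquad Z=Z_n,\qquad t=r_n/2,\qquad D=Y-\tau u_n/2\in[0,2Y].$$

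Then $S_n-S_{n-1}=2\tau t(Y-D)$, and

$$2D/\tau=\big(\rho_n^+-u_n(F^+)\big)+\big(\rho_n^-+u_n(F^-)\big).$$

Both brackets are nonnegative. Since $(1-c_1)\sum_{k\le n}r_k(F^-)\le\rho_n^-$, Lemma 10 and (24) show that the second bracket is at least $c_1\rho_n^--KZ$. Consequently

$$\tau\rho_n^-\le K(D+\tau Z),\qquad\tau\big(\rho_n^\pm-u_n(F^\pm)\big)\le K(D+\tau Z).$$

Add the two instances of (22) and multiply by $\tau/2$. Using these bounds and $a_n\le2\kappa$, we get

$$Y_n-Y_{n-1}\le\tau t-\min\{c_1\tau t,\ a_nY/2\}+K_2\kappa D+K\tau(\tau+\ell_n)Z,$$

where $K_2$ does not depend on $c_2$. Since $Y_n^2-Y_{n-1}^2\le2Y(Y_n-Y_{n-1})$, it follows that

$$Z_n^2-Z_{n-1}^2\le\Xi+K\tau(\tau+\ell_n)Z^2,$$

where

$$\Xi=4\tau tY-\min\{2c_1\tau tY,\ a_nY^2\}-2D(\tau t-K_2\kappa Y).$$

Choose $c_2=\min\{c_1/4,\,1/(8K_2)\}$.

If $t\le Y/4$, then $\Xi\le\frac32\tau Y^2\le(2\tau-a_n/2)Z^2$.

If $t>Y/4$, the minimum equals $a_nY^2$ and the last term is nonpositive. By (24),

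$$\Xi\le4\tau\sqrt{S_n}\,Y-a_nY^2+4\tau^2Z^2.$$

As a quadratic form in $(\sqrt{S_n},Y)$, the first two terms have largest eigenvalue

$$-\frac{a_n}2+\sqrt{4\tau^2+\frac{a_n^2}4}\le2\tau-\frac{a_n}2+\frac{a_n^2}\tau.$$

In both cases,

$$Z_n^2-Z_{n-1}^2\le\Big(2\tau-\frac{a_n}2+\frac{a_n^2}\tau+K\tau(\tau+\ell_n)\Big)Z_n^2.\tag{25}$$

*Summation.* The factor in parentheses is $O(\tau)$. For small $x_0$ this already gives $\log Z_N\le K(1+N\tau)$. Hence

$$\sum_n\ell_n\le\sum_\pm\log(x\rho_N^\pm)\le K(1+N\tau).$$

Now take logarithms in (25), using $-\log(1-s)\le s+s^2$ for $|s|\le1/2$. Summing over $n$ and applying (21) gives

$$\log Z_N^2\le2N\tau-\tfrac12\log(x^2/W)+K(1+Nx^2).$$

Finally, (16) gives $|H(x)|\le\sqrt{2W}\,x\rho_N\le2\sqrt W\,Z_N$. □

### 4.6 Proving the Lower Bounds

**Theorem 13.** *Let $N\ge2$ and $-1/2\le\eta\le1$. Every fixed-step method with $N$ gradients and $Q\le(1+\eta)/(4N^2)$ satisfies*

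$$W\ge c\,\max\{\eta,\eta_N\}^{-2/3}N^{-2}.\tag{26}$$

*If $\eta<0$, it also satisfies*

$$W\ge cN^{-2}e^{c\eta^2N}.\tag{27}$$

**Proof.** Put $\sigma=\sqrt2N$, $\sigma'=\sigma/\sqrt{1+\eta}\in[N,2N]$ and $h=\sigma'H$. Then $h'(0)=\sigma'$, and $|h|\le1$ on the imaginary axis.

For $0<X\le1/4$, apply Hadamard's three lines theorem on $0\le\operatorname{Re}w\le X$, using Lemma 9 on the right boundary. Since $h$ is odd, we obtain

$$|h(w)|\le e^{s|\operatorname{Re}w|}\quad\text{for }|\operatorname{Re}w|\le X,\qquad s=\sigma+KNX+\frac{\log(KN\sqrt W)}X.\tag{28}$$

By (4), we may take $K$ so large that the logarithm is nonnegative.

If $\eta<0$, then $\sigma'-\sigma\ge N|\eta|/2$. Lemma 2 with radius $X$ gives

$$\log(KN\sqrt W)+K_0\ge\tfrac12N|\eta|X-KNX^2.$$

Taking $X$ to be a small constant times $|\eta|$ proves (27).

For (26) we may assume that $W\le1$. By (4) we may also assume that $N$ exceeds a large absolute constant. Put $\bar\eta=\max\{\eta,\eta_N\}\le1$, and take $X=\eta_N$ in (28). Then $s\ge\sigma$ and $s-\sigma'\le K\bar\eta N$. Let

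$$R=\frac{4K_0}{\bar\eta N}.$$

For large $N$ we have $3R\le X\le x_0$ and $NR^2\le1$.

The function $V(w)=\log|h(w)|-s\operatorname{Re}w$ is subharmonic and nonpositive on the half-disc $|w|<3R$, $\operatorname{Re}w>0$. On the segment $[R,2R]$, Lemma 12 gives

$$V\le-\Lambda,\qquad\Lambda:=-\log\big(KNW^{3/4}R^{-1/2}\big).$$

We claim that $\Lambda$ is bounded above by an absolute constant, and may assume $\Lambda>0$.

Let $\omega(w)$ be the harmonic measure of $[R,2R]$ in the half-disc with this segment removed. The maximum principle gives $V\le-\Lambda\omega$. By Hopf's lemma, compactness and scale invariance, $\omega(w)\ge c\operatorname{Re}w/R$ when $|w|\le R/2$ and $\operatorname{Re}w\ge0$. Oddness of $h$ and Lemma 2 with radius $R/2$ now give

$$\sigma'\le\max\{s-c\Lambda/R,\ 0\}+2K_0/R.$$

Since $2K_0/R\le N/2<\sigma'$, the maximum is attained by its first entry. Hence

$$c\Lambda\le(s-\sigma')R+2K_0\le K,$$

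as claimed. It follows that $W\ge cR^{2/3}N^{-4/3}$, which is (26). □

## 5 Discussion

Theorems 6 and 13 bound what retuning can achieve when the guarantees must be uniform in $m$. For $\eta_N\le\eta\le1$, GNAG with scheduled parameters and one restart already has the best possible $W$ up to an absolute constant. No choice of predetermined gradient corrections, and no amount of memory, improves the order.

At the quadratic error $1/(4N^2)$, the optimal worst-case exponent falls from $2$ to $5/3$. The method we give there uses one additional stored vector. Any fixed relative improvement beyond $1/(4N^2)$ forces an exponentially large worst-case error.

Some gaps remain. At the threshold our bounds differ by a factor $(\log N)^{1/3}$, because Lemma 12 is proved only on the real axis. The constants in the exponential regime are not matched, and our methods need to know $N$. The lower bounds use functions of up to $N+2$ variables and deterministic coefficients. They do not address fixed dimension, randomization, or parameters chosen from the observed gradients.
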